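# Lasso-based Classification of Concentrated Data: The Classification Error at a Near-Optimal Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the test error of the least-squares Lasso classifier to within $O(\log n/\sqrt n)$ when the dimension $p$ and the sample size $n$ are comparable. Each class is a Lipschitz image of a Gaussian vector, so the features may be dependent and non-Gaussian, and the two covariances may differ. No deterministic prediction can have accuracy $o(n^{-1/2})$ throughout this model. The result rests on a coupling of the whole weight vector with a proximal map of a Gaussian vector, with error $O(\sqrt{\log n/n})$. No ridge term or anti-concentration assumption is needed. The prediction holds for all iterates of the iterative soft-thresholding algorithm (ISTA) after $O(\log n)$ steps, and it is computed by a recursion that converges geometrically.

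## 1. Introduction

**The Lasso as a classifier.** Regressing binary labels on the features with an $\ell_1$ penalty (Tibshirani, 1996) produces a sparse linear decision rule. When $p$ is comparable to $n$, the weights remain random even in large samples, but the test error becomes predictable.

**On the accuracy of large dimensional predictions.** Tiomoko et al. (2022, Theorem 1) give such a prediction for concentrated data with identity covariance. It is a Gaussian tail probability evaluated at the limit of a recursion. They state without proof that it is accurate to $O(p^{-1/2})$, and they leave the convergence of the recursion open. We ask which prediction has this accuracy for dependent, non-Gaussian features, and how to compute it.

**State of the art.** Loureiro et al. (2021) obtain the limiting error for Gaussian mixtures. For other data, Mai & Liao (2025) and Yaakoubi et al. (2026) show that the score need not be Gaussian. Both papers concern smooth penalties.

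The closest work is Zhang et al. (2026). Under a Poincaré inequality and anti-concentration of all projections, they identify the limiting error of $\ell_1$-penalized classifiers. Our formula has the form of theirs. Their result gives no rate for the Lasso, averages over the training set, and requires a loss of bounded slope, which excludes the squared loss.

The rates known to us require more special designs:

- For Gaussian regression, Miolane & Montanari (2021) and Celentano et al. (2023) reach about $n^{-1/4}$.
- For i.i.d. Gaussian entries, Li & Wei (2024) reach $n^{-1/3}\log n$ for the message passing iterates associated with the optimally tuned Lasso.
- For independent non-Gaussian entries, Han & Shen (2023) obtain a small power of $n$.

**Our contributions.**

- We approximate the joint law of all $p$ weights in Wasserstein distance at rate $\sqrt{\log n/n}$.
- We approximate the score distribution and the error, conditionally on the training set, at rate $\log n/\sqrt n$. A lower bound shows that only the logarithm can be improved.
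- We prove dimension-free geometric convergence of ISTA and of a deterministic recursion for the prediction. This recursion differs from that of Tiomoko et al., whose convergence we do not address.

**Outline of the paper.** Section 2 sets up the model, Section 3 states the result, and Section 4 applies it to tuning. The proofs are in the appendices.

**Related work.** Several of our tools are borrowed. The Stein kernel is that of Chatterjee (2009) and Nourdin & Peccati (2012), and the Frobenius bound for Stein's equation is as in Meckes (2009). Zhang et al. (2026) also use a Stein kernel for the test score. Differentiating the Lasso in the design to obtain scalar identities follows Bellec & Zhang (2021, 2023). A convex problem over random vectors appears in Celentano et al. (2023), and comparison with a small ridge in Bellec (2025). Stability through nearly active coordinates goes back to Bayati & Montanari (2012). Our splitting of the sphere is in the spirit of Rudelson & Vershynin (2008).

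**Notation.** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}A^\top B$. The number of nonzero entries of $w$ is $\|w\|_0$. The map $\operatorname{soft}_t(u)=\operatorname{sign}(u)(|u|-t)_+$ acts entrywise, and $\Psi$ is the standard normal distribution function. The distance $W_1(U,V)$ is the infimum of $\mathbb E\|U-V\|$ over couplings. Throughout,
$$\delta=\sqrt{\log n/n}.$$

## 2. Model and Assumptions

### 2.1. Lasso Classification Formalism

**Optimization problem.** The columns of $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ are divided into fixed classes $\mathcal C_1,\mathcal C_2$ with proportions $\pi_1,\pi_2$. The labels are $y_i=(-1)^\ell$ for $i\in\mathcal C_\ell$. Let $\hat w$ be the least-norm minimizer of
$$\mathcal L(w)=\frac1{2n}\|y-X^\top w\|^2+\frac{\lambda}{\sqrt n}\|w\|_1 .$$
This is the problem of Tiomoko et al. with regularization parameter $\lambda\sqrt n$. For a fresh vector $x^{(\ell)}$ from class $\ell$, the score distribution and the error of a fixed $w$ are
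$$F_{\ell,w}(t)=\mathbb P(x^{(\ell)}\cdot w\le t),\qquad \varepsilon(w)=\tfrac12\big(1-F_{1,w}(0)\big)+\tfrac12F_{2,w}(0).$$

**Iterative soft-thresholding algorithm.** With $w^0=0$ and $\tau=\|X\|^{-2}$, ISTA computes
$$w^{j+1}=\operatorname{soft}_{\tau\lambda\sqrt n}\big(w^j+\tau X(y-X^\top w^j)\big).$$

### 2.2. Large-Dimensional Framework

Fix any constant $K\ge2$.

**Assumption 1 (Growth Rate).** *The numbers $p/n,\pi_1,\pi_2,\lambda$ lie in $[1/K,K]$.*

**Assumption 2 (Distribution of the Data).** *For $i\in\mathcal C_\ell$, $x_i=\mu_\ell+z_i$ and $z_i=\Phi_\ell(\xi_i)$. The $\xi_i$ are independent standard Gaussian vectors of any dimension, and $\Phi_\ell$ is $K$-Lipschitz. Moreover $\mathbb Ez_i=0$, $\|\mu_\ell\|\le K$, and $\Sigma_\ell:=\operatorname{Cov}(z_i)\succeq I/K$.*

This is narrower than the abstract concentration hypothesis of Tiomoko et al., but it covers the three kinds of examples they give: Gaussian vectors, the sphere, and Lipschitz images of these, such as outputs of generative networks. For the sphere, the uniform vector agrees with $\sqrt p\,\xi/\max(\|\xi\|,\sqrt p/2)$ outside an event of exponentially small probability. The data need not have a density.

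## 3. Main Result and Proof Sketch

### 3.1. Outline of the Main Technical Steps

**Preliminaries.** Let $g_\ell\sim\mathcal N(0,\Sigma_\ell)$, $\ell=1,2$, be independent. Let $\mathcal H$ be the Hilbert space of $\mathbb R^p$-valued functions $v$ of $(g_1,g_2)$ with $\|v\|_{\mathcal H}^2=\mathbb E\|v\|^2<\infty$. Define
$$e_\ell(v)=(-1)^\ell-\mu_\ell\cdot\mathbb Ev,\qquad N_\ell(v)=\big(e_\ell(v)^2+\mathbb E\,v^\top\Sigma_\ell v\big)^{1/2},$$
$$b_\ell(v)=\sqrt{\pi_\ell}\,N_\ell(v)-\frac{\mathbb E\,g_\ell\cdot v}{\sqrt n},\qquad \beta_\ell=(b_\ell)_+,\qquad a_\ell=\frac{\sqrt{\pi_\ell}\,\beta_\ell}{N_\ell}.$$
The deterministic counterpart of $\mathcal L$ is the convex functional
$$J(v)=J^0(v)+\frac\lambda{\sqrt n}\mathbb E\|v\|_1,\qquad J^0=\tfrac12(\beta_1^2+\beta_2^2).$$
It has a unique minimizer $v^*$ (Lemma 1). Running ISTA on $J$ from $v^0=0$, with a small step $\tau_0=\tau_0(K)$, gives
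$$v^{j+1}=\operatorname{soft}_{\tau_0\lambda/\sqrt n}\big(v^j-\tau_0\nabla J^0(v^j)\big),\tag{1}$$
where
$$\nabla J^0(v)=\sum_\ell\Big[a_\ell(v)\big(\Sigma_\ell v-e_\ell(v)\mu_\ell\big)-\beta_\ell(v)\frac{g_\ell}{\sqrt n}\Big].$$

**Computing the law of $\hat w$.** The optimality conditions express $\hat w$ exactly as a Lipschitz function of a debiased gradient $h\in\mathbb R^p$. We show that $h$ is nearly Gaussian.

Integration by parts gives Stein's identity for $h$, with an error matrix $\Delta_S$ that depends on the support $S$ of $\hat w$. This matrix is discontinuous in the data, and its Frobenius norm can be of order $\sqrt n$. For fixed $S$, however, each unit linear functional of $\Delta_S$ fluctuates only by $n^{-1/2}$. The functionals that occur are indexed by $(S,h)$, which takes $e^{O(n\log n)}$ values after discretization. A union bound therefore replaces $\sqrt n$ by $\sqrt{\log n}$.

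The argument also needs all sets of at most $(1-\theta)n$ features to be well conditioned. We prove this by showing that the directions in which anti-concentration fails have a polynomial covering number.

### 3.2. Main Result: Theoretical Classification Error

Put $\bar w=\mathbb Ev^*$ and $\sigma_\ell^2=\operatorname{tr}(\Sigma_\ell\operatorname{Cov}v^*)$, and define
$$F_\ell^*(t)=\mathbb E\,\Psi\Big(\frac{t-x^{(\ell)}\cdot\bar w}{\sigma_\ell}\Big),\qquad
\varepsilon^*=\frac12\sum_{\ell=1}^2\mathbb E\,\Psi\Big(-\frac{(-1)^\ell\,x^{(\ell)}\cdot\bar w}{\sigma_\ell}\Big).$$

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $D>0$. There are $c,C,n_0>0$, depending only on $K$ and $D$, such that the following hold for $n\ge n_0$.*

*(i) $W_1(\hat w,v^*)\le C\sqrt{\log n/n}$.*

*(ii) With probability at least $1-n^{-D}$, the minimizer of $\mathcal L$ is unique and $\|w^j-\hat w\|\le Ce^{-cj}$ for all $j$. On the same event, for $w=\hat w$ and for every $w=w^j$ with $j\ge C\log n$,*
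$$|\varepsilon(w)-\varepsilon^*|\le\max_\ell\sup_t|F_{\ell,w}(t)-F^*_\ell(t)|\le C\,\frac{\log n}{\sqrt n}.$$

*(iii) The recursion (1) satisfies $\|v^j-v^*\|_{\mathcal H}\le Ce^{-cj}$.*

The rate in (ii) is optimal up to the logarithm. Let $u_1$ be the first basis vector.

**Proposition 1.** *Let Assumption 1 hold and let the classes be $\mathcal N((-1)^\ell qu_1,I)$. There is $c>0$ such that, for every large $n$, some $q\in(0,1]$ satisfies*
$$\inf_{t\in\mathbb R}\mathbb E|\varepsilon(\hat w)-t|\ge c/\sqrt n.$$

### 3.3. Main Theoretical Insights

**Identity covariance.** If $\Sigma_1=\Sigma_2=I$, then for a standard Gaussian vector $g$,
$$v^*=\operatorname{soft}_{\lambda/(a\sqrt n)}\Big(\sum_\ell\pi_\ell e_\ell\mu_\ell+\frac{\nu g}{\sqrt n}\Big).\tag{2}$$
The four scalars satisfy
$$e_\ell=(-1)^\ell-\mu_\ell\cdot\mathbb Ev^*,\qquad \nu^2=\sum_\ell\pi_\ell e_\ell^2+\mathbb E\|v^*\|^2,\qquad a=1-\frac{\mathbb E\|v^*\|_0}n .$$

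**What depends on the data law.** The vector $v^*$ depends on the class laws only through their means and covariances. The error depends on more. In Proposition 1, fix $q>0$ and replace the first noise coordinate by a symmetric variable $\zeta$ of unit variance allowed by Assumption 2. Then
$$\varepsilon^*=\mathbb E\,\Psi\big(-(q+\zeta)\bar w_1/\sigma_1\big).$$
The ratio $\bar w_1/\sigma_1$ is of order one (Appendix C) and does not depend on $\zeta$. The expectation is not determined by the variance of $\zeta$. Thus a Gaussian tail formula such as that of Tiomoko et al. needs this correction when the means are sparse.

## 4. Application to Hyperparameter Selection

**Corollary 1.** *With probability at least $1-n^{-D}$,*
$$\sup_{\lambda\in[1/K,K]}|\varepsilon(\hat w_\lambda)-\varepsilon^*_\lambda|\le C\log n/\sqrt n .$$
*Hence minimizing $\varepsilon_\lambda^*$ gives a test error within $2C\log n/\sqrt n$ of the best on this interval.*

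The curve $\varepsilon^*_\lambda$ uses population quantities. The corollary does not justify substituting empirical means, whose Euclidean error is of order one in this regime.

## 5. Concluding Remarks

Up to one logarithm, the accuracy announced by Tiomoko et al. holds for Lipschitz images of Gaussian vectors, provided the non-Gaussian part of the score is retained. Removing the logarithm remains open. So does the extension to all concentrated vectors, since our proof uses a Stein kernel bounded in operator norm.

---

## Appendix

Appendix A studies $J$ and proves Theorem 1(iii). Appendix B proves parts (i) and (ii) and Corollary 1. Appendix C proves Proposition 1. The constants $c,C>0$ may change between lines, and $n$ is large. We use the following standard facts.

**(F1) Gaussian concentration.** For a function $f$ of a standard Gaussian vector, $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. If $f$ is $\Lambda$-Lipschitz, it deviates from its mean, or from its median, by at least $t$ with probability at most $2e^{-t^2/2\Lambda^2}$. The matrix $X$ is a $K$-Lipschitz function of $(\xi_i)$ in Frobenius norm. A net argument then gives $\|X\|\le C\sqrt n$ with probability at least $1-e^{-cn}$.

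**(F2) Matrix sums** (Tropp, 2012, Theorems 1.5 and 1.6). Let $Y_i$ be independent centered $d_1\times d_2$ matrices with $\|Y_i\|\le R$. Put $\sigma^2=\max(\|\sum\mathbb EY_iY_i^\top\|,\|\sum\mathbb EY_i^\top Y_i\|)$. Then
$$\mathbb P\Big(\Big\|\sum Y_i\Big\|\ge t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2\sigma^2+2Rt/3}\Big).$$
For fixed matrices multiplied by independent standard Gaussians, the bound holds without the term $2Rt/3$.

**(F3) Sudakov's inequality.** If $\mathbb E\sup_{u\in\mathcal U}g\cdot u\le R$ for a standard Gaussian $g$, then $\mathcal U$ is covered by $e^{CR^2/\epsilon^2}$ balls of radius $\epsilon$.

**(F4) Proximal gradient** (Beck & Teboulle, 2009, Lemma 2.3; the proof applies in any Hilbert space). Let $f$ be the sum of a continuous convex function and a convex function with $\Lambda$-Lipschitz gradient. A proximal gradient step $w\mapsto w^+$ of size $t\le1/\Lambda$ satisfies, for every $u$,
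$$\|w^+-u\|^2+2t\big(f(w^+)-f(u)\big)\le\|w-u\|^2 .$$

A ridge is used inside the proof only. For $\eta\in[0,1]$, let $\mathcal L_\eta$, $J_\eta$ and $J^0_\eta$ denote the corresponding functions plus $\eta/2$ times the squared norm.

## A. The Deterministic Problem

For $B\succ0$ define
$$\Pi_B(u)=\arg\min_w\Big\{\tfrac12w^\top Bw-u\cdot w+\tfrac\lambda{\sqrt n}\|w\|_1\Big\}.$$
This map is $\|B^{-1}\|$-Lipschitz and piecewise affine. Almost everywhere its Jacobian is $(B_{SS})^{-1}$ padded with zeros, where $S$ is the support of $\Pi_B(u)$.

**Lemma 1.** *The following hold with constants independent of $\eta\in[0,1]$. Stars denote values at $v^*$.*

*(a) $\nabla J_\eta^0$ is $C$-Lipschitz.*

*(b) $J_\eta$ has a unique minimizer $v^*$, with $\|v^*\|_{\mathcal H}\le C$ and $a_\ell^*,\beta_\ell^*,\sigma_\ell\in[c,C]$. For $\|v\|_{\mathcal H}\le R$,*
$$J_\eta(v)-J_\eta(v^*)\ge c_R\|v-v^*\|_{\mathcal H}^2 .$$

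*(c) Let $s^*=-(\sqrt n/\lambda)\nabla J^0_\eta(v^*)$. Both $v^*$ and $s^*/\sqrt n$ are $Cn^{-1/2}$-Lipschitz in $(g_1,g_2)$. For $t\in(0,1)$,*
$$\mathbb E\,\#\{j:|s_j^*|\ge1-t\}\le n\big(1-c+C(t+\eta)\big).$$

*Proof.* We have $N_\ell(v)\ge c\|v\|_{\mathcal H}$ and $N_\ell(v)\ge1-K\|v\|_{\mathcal H}$, so $N_\ell(v)\asymp1+\|v\|_{\mathcal H}$. Also, $N_\ell$ is the Hilbert norm of an affine map whose linear part $E$ satisfies $\|Ed\|\asymp\|d\|_{\mathcal H}$. Its second derivative in direction $d$ is therefore
$$\|Ed\|^2\,\frac{\min_tN_\ell(v+td)^2}{N_\ell(v)^3}\in\Big[\frac{c\|d\|_{\mathcal H}^2}{N_\ell(v)^3},\ \frac{C\|d\|_{\mathcal H}^2}{N_\ell(v)}\Big].\tag{3}$$
Since $\nabla J^0=\sum\beta_\ell\nabla b_\ell$, $\|\nabla b_\ell\|_{\mathcal H}\le C$ and $\beta_\ell\le CN_\ell$, this proves (a).

*Existence.* Split the coordinates of $g_\ell$ at a large constant level $T$, and apply Cauchy–Schwarz to those exceeding $T$ in absolute value. This gives
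$$b_\ell(v)\ge\tfrac12\sqrt{\pi_\ell}N_\ell(v)-T\,\mathbb E\|v\|_1/\sqrt n.\tag{4}$$
On $\{J_\eta\le J_\eta(0)=1/2\}$ we have $b_\ell\le1$ and $\mathbb E\|v\|_1\le C\sqrt n$, so $\|v\|_{\mathcal H}\le C$. A minimizer exists by weak compactness. It satisfies $s^*\in\partial\|v^*\|_1$ almost surely and
$$(A^*+\eta I)v^*+\frac\lambda{\sqrt n}s^*=m^*+G^*,\tag{5}$$
where $A^*=\sum a_\ell^*\Sigma_\ell$, $m^*=\sum a_\ell^*e_\ell^*\mu_\ell$ and $G^*=\sum\beta_\ell^*g_\ell/\sqrt n$.

*Nondegeneracy.* We have $a_\ell^*\asymp\beta_\ell^*\le C$. Pairing (5) with $v^*$ gives $\mathbb E\|v^*\|_1/\sqrt n\le C(\beta_1^*+\beta_2^*)$. Then (4) gives $\beta_1^*+\beta_2^*\ge c$. Hence $A^*\succeq cI$ and $v^*=\Pi_{A^*+\eta I}(m^*+G^*)$, which proves the Lipschitz claims.

Let $Q^*$ be the Jacobian of this proximal map and put $\kappa_\ell^*=\mathbb E\operatorname{tr}(\Sigma_\ell Q^*)/n\in[0,C]$. Gaussian integration by parts gives $\mathbb E\,g_\ell\cdot v^*/\sqrt n=\beta_\ell^*\kappa_\ell^*$. Thus $\beta_\ell^*=(\sqrt{\pi_\ell}N_\ell^*-\beta_\ell^*\kappa_\ell^*)_+$, which forces
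$$\beta_\ell^*(1+\kappa_\ell^*)=\sqrt{\pi_\ell}N_\ell^*,\qquad a_\ell^*(1+\kappa_\ell^*)=\pi_\ell.\tag{6}$$
In particular $a_\ell^*,\beta_\ell^*\ge c$.

*Growth.* By convexity, $\frac12\beta_\ell(v)^2\ge\frac12(\beta_\ell^*)^2+\beta_\ell^*(b_\ell(v)-b_\ell(v^*))$. By (3), $b_\ell$ is strongly convex on bounded sets. Together with stationarity, this gives the growth bound and uniqueness.

*Coordinates.* By (6),
$$\mathbb E\|v^*\|_0=\mathbb E\operatorname{tr}\big((A^*+\eta I)Q^*\big)=n(1-a_1^*-a_2^*)+\eta\,\mathbb E\operatorname{tr}Q^*.\tag{7}$$
Let $v^{(j)}$ solve the proximal problem under the constraint $w_j=0$, and put $U_j=(\sqrt n/\lambda)(m^*+G^*-A^*v^{(j)})_j$. Given $(G_k^*)_{k\ne j}$, the variable $U_j$ is Gaussian with variance at least $c$. Moreover $v_j^*=0$ exactly when $|U_j|\le1$, and then $s_j^*=U_j$. Therefore
$$\mathbb P(v_j^*=0,\ |s_j^*|\ge1-t)\le Ct,\qquad\mathbb P(v^*_j\ne0)\ge c.$$
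The first bound and (7) prove (c). The second gives $\kappa_\ell^*\ge c$, whence $c\le\mathbb E\,g_\ell\cdot(v^*-\mathbb Ev^*)/\sqrt n\le C\sigma_\ell$. ∎

Now take $\eta=0$. By (a) and (F4), the iterates (1) stay within distance $\|v^*\|_{\mathcal H}$ of $v^*$. By (b) and (F4), $(1+c)\|v^{j+1}-v^*\|^2_{\mathcal H}\le\|v^j-v^*\|^2_{\mathcal H}$. This proves Theorem 1(iii).

If $\Sigma_1=\Sigma_2=I$, then $\kappa_1^*=\kappa_2^*$, and (5)–(7) give (2) with $a=a_1^*+a_2^*$.

## B. Large Dimensional Analysis of the Lasso and ISTA

### B.1. Stein kernels

**Lemma 2.** *Let $z=\Phi(\xi)$ be centered with covariance $\Sigma$, where $\Phi$ is $\Lambda$-Lipschitz. There is a matrix $\Theta=\Theta(\xi)$ with $\|\Theta\|\le\Lambda^2$ and the following property. Let $V$ be a Lipschitz vector field, and suppose that $V$ is $C^1$ or that $z$ has a density. Then $\mathcal D(V)=z\cdot V(z)-\langle\Theta,\nabla V(z)\rangle$ satisfies*
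$$\mathbb E\mathcal D(V)=0,\qquad\mathbb E\mathcal D(V)^2\le3\Lambda^2\mathbb E\|V\|^2+2\Lambda^4\mathbb E\|\nabla V\|_F^2.\tag{8}$$
*Also $\mathbb E\Theta=\Sigma$, and $\operatorname{Var}\langle\Theta,H\rangle\le18\Lambda^4\|H\|_F^2$ for every fixed matrix $H$.*

*Proof.* Let $\xi'$ be an independent copy of $\xi$. Put $\xi_t=t\xi+\sqrt{1-t^2}\,\xi'$ and
$$B=\int_0^1\mathbb E'\nabla\Phi(\xi_t)\,dt,\qquad\Theta=B\,\nabla\Phi(\xi)^\top.$$
The Gaussian divergence $\mathsf d(U)=\xi\cdot U-\operatorname{div}U$ has mean zero and second moment at most $\mathbb E\|U\|^2+\mathbb E\|\nabla U\|_F^2$. Mehler's formula gives $u\cdot z=\mathsf d(B^\top u)$ for fixed $u$ (Nourdin & Peccati, 2012, Chapter 2). By the product rule, $\mathcal D(V)=\mathsf d(B^\top V)$.

For fixed $u$, Bessel's inequality gives
$$\|\nabla(B^\top u)\|_F\le\int_0^1\frac t{\sqrt{1-t^2}}\big\|\mathbb E'[\nabla\Phi(\xi_t)^\top u\,\xi'^\top]\big\|_F\,dt\le\Lambda\|u\|.$$
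Hence $\|\nabla_\xi(B^\top V)\|_F\le\Lambda\|V\|+\Lambda^2\|\nabla V\|_F$, and (8) follows.

For $V=Hz$ we obtain $\langle\Theta,H\rangle=z^\top Hz-\mathcal D(V)$. By (F1) and (8), the two terms have variances at most $4\Lambda^4\|H\|_F^2$ and $5\Lambda^4\|H\|_F^2$. This proves the last two claims. ∎

For $Z=[z_1,\dots,z_n]$ the kernel is block diagonal, with independent blocks $\Theta_i$. Writing $\nabla_i$ for differentiation in $x_i$, a field $V$ with columns $V_i$ has
$$\mathcal D(V)=\langle Z,V\rangle-\sum_i\langle\Theta_i,\nabla_iV_i\rangle.$$
Put $T_i=\Theta_i-\Sigma_\ell$ for $i\in\mathcal C_\ell$.

**Lemma 3.** *With probability at least $1-n^{-20}$, for both classes and all $t\in\mathbb R^n$,*
$$\Big\|\sum_{i\in\mathcal C_\ell}T_i\Big\|\le Cn\delta,\qquad\Big\|\sum_it_iT_i\Big\|_F\le Cn\delta\,\|t\|.$$

*Proof.* The first bound follows from (F2). For the second, view $T_i$ as a vector in $\mathbb R^{p^2}$. By Lemma 2, its squared norm is at most $Cp$ and its covariance is at most $CI$. Apply (F2) to $T_i\otimes T_i-\mathbb E\,T_i\otimes T_i$, with $R\le Cp$ and $\sigma^2\le Cnp$. This gives $\|\sum T_i\otimes T_i\|\le Cn\log n$. That norm is the squared operator norm of $t\mapsto\sum t_iT_i$. ∎

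### B.2. Sparse singular values

**Lemma 4.** *For each $\theta\in(0,1)$ there is $c_\theta>0$ such that, with probability at least $1-e^{-c_\theta n}$,*
$$\|X^\top u\|\ge c_\theta\sqrt n\,\|u\|\quad\text{whenever }\|u\|_0\le(1-\theta)n.\tag{9}$$

*Proof. Step 1: a set of small width.* Fix a class and drop the indices. Let
$$\mathcal U=\{\mathbb E[\phi T]u:\ \|u\|\le1,\ \phi\text{ a scalar random variable with }\mathbb E\phi^2\le1\}.$$
Diagonalizing the covariance of $T$ gives $T=\sum_{k\le p^2}\zeta_kH_k$. The $\zeta_k$ are orthonormal in $L^2$, and the fixed matrices $H_k$ are mutually orthogonal with $\|H_k\|_F\le C$. For $g\in\mathbb R^p$,
$$\sup_{u'\in\mathcal U}g\cdot u'=\sup_{\|u\|\le1}\Big(\sum_k(g^\top H_ku)^2\Big)^{1/2}=\Big\|\sum_jg_jY_j\Big\|,$$
where row $k$ of $Y_j$ is row $j$ of $H_k$. We have
$$\sum_jY_j^\top Y_j=\mathbb E\,T^\top T\preceq CI,\qquad\sum_jY_jY_j^\top=(\langle H_k,H_l\rangle)_{k,l}\preceq CI.$$
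By (F2), $\mathcal U$ has Gaussian width at most $C\sqrt{\log n}$. By (F3), it is covered by $n^{C/\epsilon^2}$ balls of radius $\epsilon$.

*Step 2: directions without anti-concentration.* For constants $L$ and $\epsilon<1/L$, let $\mathcal B$ be the set of unit vectors $u$ with $\mathbb P(|x\cdot u|\le\epsilon)>L\epsilon$ in at least one class. Choose $f\in C^1$ with $|f|\le2\epsilon$, $0\le f'\le1$, and $f'=1$ on $[-\epsilon,\epsilon]$. For $u\in\mathcal B$ and the corresponding class, Lemma 2 gives
$$\mathbb E[zf(x\cdot u)]=\mathbb E[f'(x\cdot u)]\,\Sigma u+\mathbb E[f'(x\cdot u)T]u.$$
The left side has norm at most $C\epsilon$, while $\mathbb Ef'(x\cdot u)>L\epsilon$. So $u$ is within $C/L$ of $\Sigma^{-1}\mathcal U/(L\epsilon)$. By Step 1, $\mathcal B$ has an internal $C/L$-net of size $n^{C/\epsilon^2}$.

For a fixed unit $u$ we have $\mathbb E\|X^\top u\|^2\ge n/K$. By (F1), $\|X^\top u\|\ge c\sqrt n$ with probability at least $1-e^{-cn}$. Take a union bound over the net, use $\|X\|\le C\sqrt n$, and fix $L$ large, independently of $\epsilon$. For every fixed $\epsilon$ and large $n$, we get $\inf_{\mathcal B}\|X^\top u\|\ge c\sqrt n$ with probability at least $1-e^{-cn}$.

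*Step 3: the other directions.* If $\|X^\top u\|\le\epsilon\sqrt{\theta n/2}$, then at least $(1-\theta/2)n$ samples have $|x_i\cdot u|\le\epsilon$. For a unit $u\notin\mathcal B$, this has probability at most $2^n(L\epsilon)^{(1-\theta/2)n}$.

The $(1-\theta)n$-sparse unit vectors outside $\mathcal B$ have an internal $c\epsilon\sqrt\theta$-net of size at most $2^p\big(C/(\epsilon\sqrt\theta)\big)^{(1-\theta)n}$. The union bound is at most $(C_\theta\epsilon^{\theta/2})^n$, which is below $e^{-n}$ for small $\epsilon$. The bound $\|X\|\le C\sqrt n$ extends the estimate from the net. ∎

Two consequences will be used below.

*Bounded weights.* Suppose that $\|X\|\le C\sqrt n$ and that (9) holds with $\theta\le1/2$. Every minimizer $w$ of $\mathcal L_\eta$ has $\mathcal L_\eta(w)\le1/2$. Hence $\|w\|_1\le C\sqrt n$, and the residual $r=y-X^\top w$ has $\|r\|\le\sqrt n$. The part of $w$ outside its $\lfloor n/2\rfloor$ largest entries has norm at most $C$. Applying (9) to the remaining part gives
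$$\|w\|\le C.\tag{10}$$

*Bounded residuals.* Let $w^{(i)}$ be the least-norm minimizer with sample $i$ omitted. Adding the two optimality inequalities gives $|r_i|\le|y_i-x_i\cdot w^{(i)}|$. The vector $w^{(i)}$ is independent of $x_i$. By Lemma 4 for $n-1$ samples, it satisfies (10) with probability at least $1-e^{-cn}$. Since $|r_i|\le\sqrt n$ always,
$$\mathbb E\,r_i^4\le C.\tag{11}$$

### B.3. Estimates uniform over supports

In B.3 and B.4 we fix $\eta\in[0,1]$ and assume that $X$ has a density. We write $\hat w$ and $v^*$ for the minimizers of $\mathcal L_\eta$ and $J_\eta$.

For $S\subset[p]$, let $Q_S$ be the inverse of $(XX^\top/n+\eta I)_{SS}$, padded with zeros. Let $X_\ell$ be $X$ with the columns outside $\mathcal C_\ell$ set to zero. Define
$$P_S=I-\frac{X^\top Q_SX}n,\qquad a_{S,\ell}=\frac1n\sum_{i\in\mathcal C_\ell}(P_S)_{ii},\qquad\Delta_{S,\ell}=\Big(a_{S,\ell}\Sigma_\ell-\frac{X_\ell X_\ell^\top}n\Big)Q_S.$$
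Note that $0\preceq P_S\preceq I$.

Let $\mathcal G$ be a set of matrices invariant under permutations of columns within each class. Let $\mathcal S$ be a family of supports, let $\gamma>0$, and put $\mathcal O=\{X:\operatorname{dist}_F(X,\mathcal G)<3\gamma\sqrt n\}$. We assume two conditions, which are verified in B.5.

- **(R1)** $\mathbb P(X\in\mathcal G)\ge1/2$.
- **(R2)** On $\mathcal O$, the minimizer is unique and its support belongs to $\mathcal S$. The quantities $\|X\|/\sqrt n$, $\|\hat w\|$ and $\max_{S\in\mathcal S}\|Q_S\|$ are at most $K'$.

Constants in B.3 and B.4 may depend on $K'$ and $\gamma$. Define the cutoff
$$\chi=\min\Big\{1,\Big(2-\frac{\operatorname{dist}_F(X,\mathcal G)}{\gamma\sqrt n}\Big)_+\Big\}.$$
It is $Cn^{-1/2}$-Lipschitz and compactly supported in $\mathcal O$. By (F1) and (R1), $\operatorname{dist}_F(X,\mathcal G)<\gamma\sqrt n$ with probability at least $1-e^{-cn}$. Let $\Omega$ be the intersection of this event with that of Lemma 3. On $\Omega$ we have $\chi=1$ and $\nabla\chi=0$.

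For random quantities in these two sections, **$Y=O(u)$ means $\mathbb E[1_\Omega\|Y\|^2]\le Cu^2$.** Every field $V$ below has a factor $\chi$ and satisfies $|\mathcal D(V)|\le Cn^5$. Thus $\Omega^c$ contributes negligibly to the identity $\mathbb E\mathcal D(V)=0$.

**Lemma 5.** *Let $\mathcal A$ be a fixed family of at most $e^{Cn\log n}$ matrices of Frobenius norm at most one. Then*
$$\max_{S\in\mathcal S,\,H\in\mathcal A}|\langle H,\Delta_{S,\ell}\rangle|=O(\sqrt{\log n}),\tag{12}$$
$$\max_{S\in\mathcal S}\Big\|\frac1n\sum_{i\in\mathcal C_\ell}(P_S)_{ii}T_i\Big\|=O(\delta).\tag{13}$$

*Proof.* By the resolvent identity, $Q_S$ and $P_S$ are $Cn^{-1/2}$-Lipschitz on $\mathcal O$ in Frobenius norm. Hence $a_{S,\ell}$ is $C/n$-Lipschitz and $\Delta_{S,\ell}$ is $Cn^{-1/2}$-Lipschitz.

Extend $\Delta_{S,\ell}$ and $\operatorname{diag}P_S$ to all matrices by Kirszbraun's theorem. The means of the extensions are exponentially close to $\mathbb E\chi\Delta_{S,\ell}$ and to $d_S:=\mathbb E\chi\operatorname{diag}P_S$. By (F1), the largest absolute value among $N\ge2$ centered $Cn^{-1/2}$-Lipschitz functions has $L^2$ norm at most $C\sqrt{\log N/n}$. There are at most $2^p$ supports, and the unit sphere of $\mathbb R^n$ has a $1/2$-net of size $5^n$. Therefore
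$$\max_{S,H}|\langle H,\Delta_{S,\ell}-\mathbb E\chi\Delta_{S,\ell}\rangle|=O(\sqrt{\log n}),\qquad\max_S\|\operatorname{diag}P_S-d_S\|=O(1).$$
By symmetry, $d_S$ is constant on each class, with entries in $[0,1]$. Apply the first bound of Lemma 3 to $d_S$ and the second to $\operatorname{diag}P_S-d_S$. This proves (13).

It remains to bound the mean in (12). Fix $S$, drop it from the notation, and take $V=\chi HQX_\ell/n$. Since $\nabla_i(Qx_i)=P_{ii}Q-Qx_ix_i^\top Q/n$, on $\Omega$ we have
$$\mathcal D(V)=\frac{\langle H,ZX_\ell^\top Q\rangle}n-\frac1n\sum_{i\in\mathcal C_\ell}P_{ii}\langle\Theta_i,HQ\rangle+\frac1{n^2}\sum_{i\in\mathcal C_\ell}(HQx_i)^\top\Theta_iQx_i.$$
Replacing $ZX_\ell^\top$ by $X_\ell X_\ell^\top$ costs at most $\|\mu_\ell\|\|QX_\ell\mathbf 1\|/n\le C$. Replacing $\Theta_i$ by $\Sigma_\ell$ in the second term costs at most $C\sqrt{\log n}$, by Lemma 3. The third term is at most $Cn^{-2}\|HQX\|_F\|QX\|_F\le C$.

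Thus $\mathcal D(V)=-\langle H,\Delta_{S,\ell}\rangle+O(\sqrt{\log n})$. Taking expectations completes the proof. ∎

### B.4. Gaussian approximation of the weights

Let $r=y-X^\top\hat w$ and $s=(\sqrt n/\lambda)(Xr/n-\eta\hat w)$, so that $s\in\partial\|\hat w\|_1$.

**Proposition 2.** *Under (R1) and (R2),*
$$W_1\big(\chi\,(\hat w,s/\sqrt n),\ (v^*,s^*/\sqrt n)\big)\le C\delta.$$

*Proof.* Let $S$ be the support of $\hat w$, and write $Q=Q_S$, $P=P_S$ and $\hat a_\ell=a_{S,\ell}$. Let $r^{\ell}$ be $r$ with the entries outside $\mathcal C_\ell$ set to zero. Define
$$\hat e_\ell=(-1)^\ell-\mu_\ell\cdot\hat w,\qquad\hat N_\ell=(\hat e_\ell^2+\hat w^\top\Sigma_\ell\hat w)^{1/2},$$
$$\hat\beta_\ell=\frac{\|r^\ell\|}{\sqrt n},\qquad\hat\rho_\ell=\frac{\mathbf 1\cdot r^\ell}n,\qquad\hat\kappa_\ell=\frac{\operatorname{tr}\Sigma_\ell Q}n.$$
These are bounded on $\mathcal O$, and $\hat N_\ell\ge c$.

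**Step 1: derivatives.** On $\mathcal O$, uniqueness and boundedness make $\hat w$ continuous. It equals $Q_S(Xy/n-\lambda\operatorname{sign}(\hat w)/\sqrt n)$, so it is a continuous selection among finitely many smooth maps. Such a selection is locally Lipschitz, and almost everywhere it has the derivative of the selected map (Scholtes, 2012, Chapter 4). Hence
$$\nabla_i\hat w=\frac{Q(r_iI-x_i\hat w^\top)}n,\qquad\nabla_ir_i=-P_{ii}\hat w-\frac{r_iQx_i}n.\tag{14}$$
In a matrix direction $E$, the derivative of $\hat w$ is $Q(Er-XE^\top\hat w)/n$. Consequently $\chi\hat w$ and $\chi r/\sqrt n$ are globally $Cn^{-1/2}$-Lipschitz. The same holds for $\chi\hat e_\ell$, $\chi\hat N_\ell$ and $\chi\hat\beta_\ell$.

**Step 2: integration by parts.** Let $U:\mathcal O\to\mathbb R^p$ be locally Lipschitz. Suppose that, for a matrix $Y=Y(X)$ not depending on $i$,
$$\|U\|\le C,\qquad\nabla_iU=\frac{Y(r_iI-x_i\hat w^\top)}n,\qquad\|Y\|_F\le C\sqrt n.\tag{15}$$
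Take $V=\chi U(r^\ell)^\top$. On $\Omega$, with all sums over $i\in\mathcal C_\ell$, (14) gives
$$\begin{aligned}\frac{\mathcal D(V)}n={}&\frac{U\cdot Zr^\ell}n+\frac1n\sum P_{ii}U^\top\Theta_i\hat w-\frac1{n^2}\sum r_i^2\langle\Theta_i,Y\rangle\\&+\frac1{n^2}\sum r_iU^\top\Theta_iQx_i+\frac1{n^2}\sum r_i(Yx_i)^\top\Theta_i\hat w.\end{aligned}$$
The last two sums are at most $Cn^{-2}\|r\|(\|QX\|_F+\|YX\|_F)\le Cn^{-1/2}$.

In the first sum, replacing $\Theta_i$ by $\Sigma_\ell$ costs $O(\delta)$, by (13). In the second, Lemma 3 bounds the cost by $Cn^{-1}\delta(\sum r_i^4)^{1/2}\|Y\|_F$, which is $O(\delta)$ by (11). Therefore
$$U\cdot\Big(\frac{Zr^\ell}n+\hat a_\ell\Sigma_\ell\hat w\Big)=\hat\beta_\ell^2\,\frac{\langle\Sigma_\ell,Y\rangle}n+\frac{\mathcal D(V)}n+O(\delta).\tag{16}$$

**Step 3: scalar relations.** Consider the fields $V=\chi\hat w\mathbf 1_{\mathcal C_\ell}^\top$ and $V=\chi\hat w(r^\ell)^\top$. By Step 1, the full Jacobians of $\hat w$ and $r$ have Frobenius norms at most $C$ and $C\sqrt n$. Both fields thus satisfy $\|V\|_F+\|\nabla V\|_F\le C\sqrt n$. By (8), $\mathcal D(V)/n=O(n^{-1/2})$.

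For $i\in\mathcal C_\ell$ we have $z_i\cdot\hat w=\hat e_\ell-r_i$. For the first field, on $\Omega$,
$$\frac{\mathcal D(V)}n=\pi_\ell\hat e_\ell-\hat\rho_\ell-\frac1{n^2}\sum_{i\in\mathcal C_\ell}r_i\langle\Theta_i,Q\rangle+\frac1{n^2}\sum_{i\in\mathcal C_\ell}(Qx_i)^\top\Theta_i\hat w.$$
By Lemma 3, the first normalized sum is $\hat\rho_\ell\hat\kappa_\ell+O(\delta)$. The second is $O(n^{-1/2})$. This gives the first relation below:
$$\begin{aligned}(1+\hat\kappa_\ell)\hat\rho_\ell&=\pi_\ell\hat e_\ell+O(\delta),\\(1+\hat\kappa_\ell)\hat\beta_\ell^2&=\hat\rho_\ell\hat e_\ell+\hat a_\ell\,\hat w^\top\Sigma_\ell\hat w+O(\delta),\\(1+\hat\kappa_\ell)\hat a_\ell&=\pi_\ell+O(\delta).\end{aligned}$$
The second relation is (16) with $U=\hat w$. The third is (12) with $H=I/\sqrt p$, because $\operatorname{tr}\Delta_{S,\ell}/n=\hat a_\ell(1+\hat\kappa_\ell)-\pi_\ell$.

Put $\alpha_\ell=\pi_\ell/(1+\hat\kappa_\ell)\in[c,1]$. The relations give $\hat a_\ell=\alpha_\ell+O(\delta)$, $\hat\rho_\ell=\alpha_\ell\hat e_\ell+O(\delta)$ and $\pi_\ell\hat\beta_\ell^2=\alpha_\ell^2\hat N_\ell^2+O(\delta)$. Since $\alpha_\ell\hat N_\ell\ge c$, also $\sqrt{\pi_\ell}\hat\beta_\ell=\alpha_\ell\hat N_\ell+O(\delta)$.

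Let $\bar e_\ell,\bar N_\ell,\bar\beta_\ell$ be the means of $\chi\hat e_\ell,\chi\hat N_\ell,\chi\hat\beta_\ell$. By (F1), these variables are within $O(n^{-1/2})$ of their means. Set $\bar a_\ell=\sqrt{\pi_\ell}\bar\beta_\ell/\bar N_\ell$. Then $\bar a_\ell,\bar\beta_\ell\in[c,C]$, and
$$\hat a_\ell=\bar a_\ell+O(\delta),\qquad\hat\rho_\ell=\bar a_\ell\bar e_\ell+O(\delta),\qquad\hat\kappa_\ell=\frac{\pi_\ell}{\bar a_\ell}-1+O(\delta).\tag{17}$$

**Step 4: the debiased gradient is nearly Gaussian.** Define the deterministic quantities
$$A=\sum_\ell\bar a_\ell\Sigma_\ell,\qquad m=\sum_\ell\bar a_\ell\bar e_\ell\mu_\ell,\qquad\Gamma=\sum_\ell\bar\beta_\ell^2\Sigma_\ell,$$
and put $h=Xr/n+A\hat w-m$. On $\mathcal O$ we have $\|h\|\le C$, and the optimality conditions say exactly that
$$\hat w=\Pi_{A+\eta I}(m+h),\qquad\frac\lambda{\sqrt n}s=m+h-(A+\eta I)\hat w.\tag{18}$$
By (17), $h=\sum_\ell(Zr^\ell/n+\hat a_\ell\Sigma_\ell\hat w)+O(\delta)$. Summing (16) over $\ell$ and taking expectations gives, for every $U$ satisfying (15),
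$$\big|\mathbb E\chi\,[\,U\cdot h-\langle\Gamma,Y\rangle/n\,]\big|\le C\delta.\tag{19}$$
Differentiating $h$ gives $\nabla_ih=M(r_iI-x_i\hat w^\top)/n$, where $\|M\|\le C$ and
$$M=I+\Big(A-\frac{XX^\top}n\Big)Q=I+\sum_\ell\Delta_{S,\ell}+\sum_\ell(\bar a_\ell-\hat a_\ell)\Sigma_\ell Q.\tag{20}$$

Let $G=\sum\bar\beta_\ell g_\ell/\sqrt n\sim\mathcal N(0,\Gamma/n)$, and let $\varphi:\mathbb R^p\to\mathbb R$ be 1-Lipschitz. After a convolution that changes $\varphi$ by at most $1/n$, we may assume that its second and third derivatives are bounded by a fixed power of $n$. Put $u_t=tu+\sqrt{1-t^2}\,G$ and $f(u)=\int_0^1\mathbb E\nabla\varphi(u_t)\,dt$. Differentiating $\mathbb E\varphi(u_t)$ in $t$ and integrating by parts gives Stein's equation
$$\varphi(u)-\mathbb E\varphi(G)=u\cdot f(u)-\langle\Gamma,\nabla f(u)\rangle/n.\tag{21}$$
We have $\|f\|\le1$, and $\nabla f$ is $n^C$-Lipschitz. Moreover
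$$\nabla f(u)=\int_0^1\frac t{\sqrt{1-t^2}}\,\mathbb E\big[\nabla\varphi(u_t)(n\Gamma^{-1}G)^\top\big]dt,$$
so Bessel's inequality gives $\|\nabla f\|_F\le C\sqrt n$.

Thus $U=f(h)$ satisfies (15) with $Y=\nabla f(h)M$. By (17) and (20),
$$\frac{\langle\Gamma,Y\rangle}n=\frac{\langle\Gamma,\nabla f(h)\rangle}n+\frac1n\sum_\ell\big\langle\nabla f(h)^\top\Gamma,\Delta_{S,\ell}\big\rangle+O(\delta).$$
Choose a fixed net of the ball $\{\|u\|\le C\}$, fine enough that moving $h$ to the nearest net point changes $\nabla f(h)$ by at most $1/n$ in Frobenius norm. It has at most $e^{Cn\log n}$ points.

Apply (12) to the matrices $\nabla f(u)^\top\Gamma/(C\sqrt n)$, with $u$ in the net. Since $\|\Delta_{S,\ell}\|_F\le C\sqrt n$, the discretization error is negligible. The middle term above is therefore $O(\sqrt{n\log n}/n)=O(\delta)$.

Now (19) and (21) give $|\mathbb E\chi[\varphi(h)-\mathbb E\varphi(G)]|\le C\delta$, with $C$ independent of $\varphi$. By Kantorovich duality,
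$$W_1(\chi h,G)\le C\delta.\tag{22}$$

**Step 5: identification of the parameters.** Define $(\tilde v,\tilde s)$ by (18) with $G$ in place of $h$. The map from $h$ to $(\hat w,s/\sqrt n)$ in (18) is $C$-Lipschitz. So (22) proves the proposition with $(\tilde v,\tilde s)$ in place of $(v^*,s^*)$.

Lipschitz scalar functions of $\tilde v$ have variance $O(1/n)$. It follows that
$$e_\ell(\tilde v)=\bar e_\ell+O(\delta),\qquad N_\ell(\tilde v)=\bar N_\ell+O(\delta).$$
Next put $\psi(u)=u\cdot\Gamma^{-1}\Sigma_\ell\Pi_{A+\eta I}(m+u)$. Since $\mathbb E[g_\ell\mid G]=\sqrt n\,\bar\beta_\ell\Sigma_\ell\Gamma^{-1}G$,
$$\mathbb E\,g_\ell\cdot\tilde v/\sqrt n=\bar\beta_\ell\,\mathbb E\psi(G).$$
The function $\psi$ grows at most quadratically. It is $C$-Lipschitz on a ball that contains $\chi h$, and that contains $G$ with probability at least $1-e^{-cn}$. Use (22), then (19) with $U=\Gamma^{-1}\Sigma_\ell\hat w$, and then (17):
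$$\mathbb E\psi(G)=\mathbb E\chi\psi(h)+O(\delta)=\mathbb E\chi\hat\kappa_\ell+O(\delta)=\frac{\pi_\ell}{\bar a_\ell}-1+O(\delta).$$
Because $\bar\beta_\ell\pi_\ell/\bar a_\ell=\sqrt{\pi_\ell}\bar N_\ell$, we obtain $\beta_\ell(\tilde v)=\bar\beta_\ell+O(\delta)$ and $a_\ell(\tilde v)=\bar a_\ell+O(\delta)$.

The subgradient $\nabla J_\eta^0(\tilde v)+\lambda\tilde s/\sqrt n$ of $J_\eta$ at $\tilde v$ therefore has norm at most $C\delta$. By convexity and Lemma 1(b),
$$c\|\tilde v-v^*\|^2_{\mathcal H}\le J_\eta(\tilde v)-J_\eta(v^*)\le C\delta\|\tilde v-v^*\|_{\mathcal H}.$$
Thus $\|\tilde v-v^*\|_{\mathcal H}\le C\delta$. Lemma 1(a) then gives $\|\tilde s-s^*\|_{\mathcal H}/\sqrt n\le C\delta$. ∎

### B.5. Removing the ridge, and convergence of ISTA

We verify (R1) and (R2) for $\eta=0$, first assuming that $X$ has a density.

**A fixed small ridge.** By Lemma 1(c), there are constants $\theta,t\in(0,1/8)$ and $\eta_0>0$ such that
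$$\mathbb E\,\#\{j:|s_j^*|\ge1-3t\}\le(1-4\theta)n\qquad\text{for all }\eta\le\eta_0.$$
Let $\mathcal G_0$ be the set where $\|X\|\le C\sqrt n$ and (9) holds. For small $\gamma$, both bounds persist up to a factor of two on its $3\gamma\sqrt n$-neighborhood.

Fix $\eta\in(0,\eta_0]$. By (10) and $\|Q_S\|\le1/\eta$, the set $\mathcal G_0$ satisfies (R1) and (R2), with $\mathcal S$ the family of all supports. Write $w^\eta,s^\eta$ for the minimizer and its subgradient.

Let $\phi$ be the ramp rising from $0$ at $1-3t$ to $1$ at $1-2t$. The statistic $n^{-1}\sum_j\phi(|s_j|)$ is $C/t$-Lipschitz in $s/\sqrt n$. At $s^*$ it has mean at most $1-4\theta$ and variance at most $C/n$. By Proposition 2, with probability tending to one,
$$\#\{j:|s^\eta_j|\ge1-2t\}\le(1-3\theta)n.\tag{23}$$
Let $\mathcal G$ be the subset of $\mathcal G_0$ where (23) holds. It has the required symmetry and satisfies (R1).

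**Transfer to the Lasso.** Let $X\in\mathcal G$ and $\|X'-X\|_F<3\gamma\sqrt n$. Let $w'$ be any minimizer of the Lasso objective $\mathcal L'$ for $X'$, and let $s'$ be its subgradient. By (10), $w'$ and $w^\eta=w^\eta(X)$ lie in a ball whose radius does not depend on $\eta$ or $\gamma$. On that ball, $|\mathcal L'-\mathcal L_\eta|\le C(\gamma+\eta)$. Hence
$$\frac1{2n}\|X'^\top(w^\eta-w')\|^2\le\mathcal L'(w^\eta)-\mathcal L'(w')\le C(\gamma+\eta).$$
The definition of the subgradients now gives $\|s'-s^\eta\|^2\le Cn(\gamma+\eta)$, with $C$ independent of $\gamma$ and $\eta$. Fix both so small that $C(\gamma+\eta)\le\theta t^2$. Then (23) yields
$$\#\{j:|s'_j|\ge1-t\}\le(1-2\theta)n.\tag{24}$$
All Lasso minimizers have the same residual, hence the same $s'$, and they are supported where $|s_j'|=1$. By (9), the minimizer is unique. So (R2) holds for $\eta=0$, with $\mathcal S=\{S:|S|\le(1-\theta)n\}$. Proposition 2 and the construction of $\chi$ give
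$$W_1(\chi\hat w,v^*)\le C\delta,\qquad\mathbb P(\chi=1)\ge1-e^{-cn}.\tag{25}$$
All constants now depend only on $K$.

**Laws without a density.** Replace $z_i$ by $\sqrt{1-\epsilon^2}\,z_i+\epsilon\Sigma_\ell^{1/2}\xi_i'$, with independent standard Gaussians $\xi_i'$. This preserves $K$, the means and the covariances, so it preserves $v^*$ and the function $\chi$. The map $\chi\hat w$ is bounded and continuous, and $\{\chi=1\}$ is closed. Letting $\epsilon\to0$ proves (25) in general. Since $\|\hat w\|\le\|\hat w\|_1\le C\sqrt n$ always, Theorem 1(i) follows.

**Convergence of ISTA.** Suppose that $\chi=1$. For any $w$, put $d=w-\hat w$, $\mathcal E=\mathcal L(w)-\mathcal L(\hat w)$ and $S_+=\{j:|s_j|\ge1-t\}$. Then
$$\mathcal E=\frac{\|X^\top d\|^2}{2n}+\frac\lambda{\sqrt n}\sum_j(|w_j|-s_jw_j)\ge\frac{\|X^\top d\|^2}{2n}+\frac{\lambda t}{\sqrt n}\|d_{S_+^c}\|_1.$$
Let $d'$ be $d_{S_+^c}$ with its $\lfloor\theta n\rfloor$ largest entries removed, so that $\|d'\|\le C\mathcal E$. By (24), $d-d'$ has at most $(1-\theta)n$ nonzero entries. Applying (9) to it gives
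$$\|w-\hat w\|\le C(\sqrt{\mathcal E}+\mathcal E).\tag{26}$$
ISTA is the proximal gradient method for $\mathcal L$ with step $n\tau\ge c$. It decreases $\mathcal L$, so $\mathcal E\le1/2$ along its trajectory. By (F4) and (26),
$$(1+c)\|w^{j+1}-\hat w\|^2\le\|w^j-\hat w\|^2.$$
Together with (10), this gives $\|w^j-\hat w\|\le Ce^{-cj}$.

### B.6. Distribution of the classification score

Fix a class and drop its index. By Lemma 1(b), $F^*$ is $C$-Lipschitz. By (F1), $\mathbb P(|x\cdot u|>C\|u\|\sqrt{\log n})\le1/n$ for every fixed $u$. Hence, for all $w,w',t$,
$$F_w(t)\le F_{w'}\big(t+C\|w-w'\|\sqrt{\log n}\big)+1/n.\tag{27}$$

**Lemma 6.** *Let $W$ be a $Cn^{-1/2}$-Lipschitz function of a standard Gaussian vector. Suppose that $\sup_t|\mathbb EF_W(t)-F^*(t)|\le C\log n/\sqrt n$. Then, with probability at least $1-n^{-D}$,*
$$\sup_t|F_W(t)-F^*(t)|\le C_D\log n/\sqrt n.$$

*Proof.* Let $\operatorname{med}(t)$ be a median of $F_W(t)$ and put $u=C_D\log n/\sqrt n$. By (F1), the Gaussian vector lies within $C_D\sqrt{\log n}$ of any given set of measure at least $1/2$, except with probability $n^{-D-2}$. Apply this to $\{F_W(t+u)\le\operatorname{med}(t+u)\}$ and to $\{F_W(t-u)\ge\operatorname{med}(t-u)\}$. By (27), with probability at least $1-2n^{-D-2}$,
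$$\operatorname{med}(t-u)-1/n\le F_W(t)\le\operatorname{med}(t+u)+1/n.$$
Taking expectations, and using the hypothesis and the Lipschitz property of $F^*$, gives $\sup_t|\operatorname{med}(t)-F^*(t)|\le Cu$. So the same display gives $|F_W(t)-F^*(t)|\le Cu$. A union bound over the quantiles of $F^*$ of orders $k/n$, together with monotonicity, completes the proof. ∎

*Proof of Theorem 1(ii).* Apply Lemma 2 to $v^*-\bar w$, with $\Lambda=Cn^{-1/2}$, and call its kernel $\Theta$. Conditionally on an independent test vector $x$, the variable $\zeta=x\cdot(v^*-\bar w)$ satisfies $\mathbb E\,\zeta f(\zeta)=\mathbb E\,x^\top\Theta x\,f'(\zeta)$ for every Lipschitz $f\in C^1$. The one-dimensional Stein bound (Nourdin & Peccati, 2012, Chapter 3) gives
$$\sup_t|\mathbb P(\zeta\le t\mid x)-\Psi(t/\sigma)|\le\frac2{\sigma^2}\,\mathbb E\big[|x^\top\Theta x-\sigma^2|\,\big|\,x\big].$$
By (F1) applied to $x$, $\mathbb E_x|x^\top\Theta x-\langle\Theta,\Sigma\rangle|\le C\|\Theta\|_F\le Cn^{-1/2}$. By Lemma 2, $\langle\Theta,\Sigma\rangle$ has mean $\sigma^2$ and variance at most $C/n$. Averaging over $x$ therefore gives
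$$\sup_t|\mathbb EF_{v^*}(t)-F^*(t)|\le Cn^{-1/2}.$$
By Lemma 6, $\mathbb E\sup_t|F_{v^*}(t)-F^*(t)|\le C\log n/\sqrt n$.

Couple $\chi\hat w$ with $v^*$ as in (25). By (27),
$$\sup_t|F_{\chi\hat w}(t)-F^*(t)|\le\sup_t|F_{v^*}(t)-F^*(t)|+C\sqrt{\log n}\,\|\chi\hat w-v^*\|+\frac1n.$$
The right side has expectation at most $C\log n/\sqrt n$. Since $\chi\hat w$ is $Cn^{-1/2}$-Lipschitz, Lemma 6 applies to it. Intersecting with $\{\chi=1\}$ proves the bound for $\hat w$.

On this event, B.5 gives uniqueness and the geometric convergence of ISTA. For $j\ge C\log n$ we have $\|w^j-\hat w\|\le1/n$, so (27) transfers the bound to $w^j$. ∎

*Proof of Corollary 1.* Apply the preceding proof on a grid of spacing $n^{-2}$ and take a union bound. Let $\lambda'$ be within $n^{-2}$ of a grid point $\lambda$. All Lasso minimizers have $\ell_1$ norm at most $C\sqrt n$, so $\hat w_{\lambda'}$ is $Cn^{-2}$-optimal for the parameter $\lambda$. By (26), $\|\hat w_{\lambda'}-\hat w_\lambda\|\le C/n$.

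In the same way, Lemma 1(b) gives $\|v^*_{\lambda'}-v^*_\lambda\|_{\mathcal H}\le C/n$. Since $\sigma_\ell\ge c$, the functions $F_\ell^*$ change by at most $C/n$. Inequality (27) completes the proof. ∎

## C. Optimality of the Rate

*Proof of Proposition 1.* Put $R=\hat w_1/\|\hat w\|$, with $R=0$ if $\hat w=0$. This statistic is the same function of the data for every $q$, and $\varepsilon(\hat w)=\Psi(-qR)$.

By (2), $\bar w_j=0$ for $j\ge2$ and $\bar w_1=q(1-q\bar w_1)+O(n^{-1/2})$. Hence
$$\bar w_1=\frac q{1+q^2}+O(n^{-1/2}).$$
By Lemma 1, $\|v^*\|_{\mathcal H}\in[c,C]$, and both $v_1^*$ and $\|v^*\|$ have variance $O(1/n)$. Theorem 1(i) then gives, uniformly in $q\in[0,1]$,
$$\mathbb E_qR=\frac q{(1+q^2)\|v^*\|_{\mathcal H}}+o(1).$$
So there is a constant $q_0>0$ with $\mathbb E_1R-\mathbb E_{q_0}R\ge c$.

Let $t_q$ be a median of $R$ under the parameter $q$, and put $u=\sup_{q\in[q_0,1]}\mathbb E_q|R-t_q|$. If $|q-q'|\le n^{-1/2}$, the two laws of $X$ are Gaussian with identity covariance, and their means are at distance at most one. The minimum of their densities has mass at least $2\Psi(-1/2)>1/2$. Integrating the triangle inequality against this minimum gives $|t_q-t_{q'}|\le4u$.

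Moving from $q_0$ to $1$ in $\lceil\sqrt n\rceil$ steps, we obtain
$$c\le\mathbb E_1R-\mathbb E_{q_0}R\le(4\lceil\sqrt n\rceil+2)\,u.$$
Thus $u\ge c/\sqrt n$. For $q\in[q_0,1]$, the map $R\mapsto\Psi(-qR)$ is monotone on $[-1,1]$, with slope bounded away from zero. It sends medians to medians, and medians minimize mean absolute deviation. The lower bound therefore transfers to $\varepsilon(\hat w)$. ∎
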